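# Approximate rank minimization by the Maximum Likelihood estimator in overfactored Gaussian Factor Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a factor model is fitted with more factors than the population requires, the unique variances are not identified. The population likelihood is then maximized by decompositions of many different ranks. We show that the sample likelihood breaks this tie in favor of low rank. Consider $n\ge(1+\delta)p$ Gaussian observations of $p$ variables, with $p$ large, and fit $r=p-k$ factors, where $k\ge C\sqrt{p\log p}$. Let the population covariance $\Sigma_0\succ0$ be arbitrary, and let $r_*\le r$ be the smallest number of factors that represents it. For all large $n$, with probability at least $1-p^{-2}$, every global Maximum Likelihood estimate of the unique variances is close to an exact decomposition of $\Sigma_0$ of rank at most $r_*+C(p-r_*)\sqrt{p\log p}/k$. No penalty, incoherence or identifiability condition is used. The condition on $k$ is optimal up to the factor $\sqrt{\log p}$, because the conclusion can fail beyond the Ledermann bound. We also prove a finite sample version for models with few weak factors. The main tool is a comparison between Wishart eigenvalues, for any covariance matrix, and the zeros of a Laguerre polynomial.

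## 1 Introduction

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent $N(0,\Sigma_0)$ vectors in $\mathbb R^p$, with $\Sigma_0\succ0$, and let $S=\frac1n\sum_i\mathbf x_i\mathbf x_i^\top$. Maximum Likelihood (ML) Factor Analysis with $r$ factors is the problem

$$
\begin{aligned}
\text{minimize}\quad&\mathcal L(\Sigma):=\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}S)\\
\text{s.t.}\quad&\Sigma=\Psi+LL^\top,\quad L\in\mathbb R^{p\times r},\quad \Psi=\operatorname{diag}(\psi_1,\dots,\psi_p)\succeq0 .
\end{aligned}\tag{1}
$$

The number of factors that the population actually requires is the value of *Frisch's problem* [10]:

$$
r_*:=\min\{\operatorname{rank}(\Sigma_0-\Psi):\ \Psi\text{ diagonal},\ 0\preceq\Psi\preceq\Sigma_0\}.\tag{2}
$$

Since $r_*$ is unknown, one would like to choose $r$ generously. This appears to destroy the estimator. Starting from a solution of (2), one can lower any $r-r_*$ unique variances, even to zero, and still fit $\Sigma_0$ exactly. There may also be unrelated decompositions of intermediate rank. The population likelihood is indifferent among all of them.

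We ask which of these decompositions Problem (1) selects. In high dimension it selects one of nearly minimum rank. This remains true almost up to the *Ledermann bound* [13], $r\approx p-\sqrt{2p}$, where the model has as many parameters as $S$ has distinct entries.

The reason is eigenvalue repulsion. For fixed $\Psi$, the objective measures the spread of the $k=p-r$ smallest eigenvalues of $\Psi^{-1}S$. If $\Sigma_0-\Psi$ has a kernel of dimension $m$, these are the lowest $k$ members of a cluster of $m$ noise eigenvalues. The other $m-k$ members press them together, so a larger kernel gives a better fit. The difficulty is to prove this for all $\Psi$ at once, with no information about $\Sigma_0$.

**Related work:** Our starting point is the spectral form of Problem (1) derived by Khamaru and Mazumder [12], following Lawley and Jöreskog. They use it to design a difference of convex algorithm whose limit points are stationary. We use it to describe the global solutions.

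The classical theory of the estimator assumes an identified model [1], and the high dimensional theory of Bai and Li [2] takes a fixed, correctly specified number of factors. Loss of identification is a known cause of improper solutions, or Heywood cases [23]. It also invalidates the chi-square limit of the likelihood ratio [8, 11].

There are positive results on overfactoring for principal component methods [3, 14]; the recent theory in [14] allows any bounded working dimension. Adaptation to the true rank has been obtained through explicit penalties [19] or shrinkage [17]. Problem (2) is NP-hard [22], and its trace relaxation recovers low rank components that are incoherent [20]. We know of no earlier result showing that the unpenalized likelihood approximately solves (2).

**Contributions:** All results assume Gaussian data and $n\ge(1+\delta)p$. Write $\eta=\sqrt{p\log p}/k$.

1. For every $\Sigma_0$, we bound the objective from below, uniformly in $\Psi$, by an explicit quantity that increases with the numerical rank of $\Sigma_0-\Psi$ (Theorem 1).

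2. Suppose that $\Sigma_0$ has a decomposition with $r_0\le r$ factors, few of which are weak, that $\eta$ is small, and that $n\gg p^3/k^2$. Then every global solution has numerical rank at most $r_0$ plus a small fraction of $p-r_0$ (Theorem 2).

3. For small $\eta$ and $n\to\infty$, this applies to every $\Sigma_0$ with $r_*\le r$ and gives rank at most $r_*+C\eta(p-r_*)$. It also determines the likelihood ratio statistic up to relative error $C\eta$. For almost every loading matrix, all but a fraction $C\eta$ of the unique variances are recovered (Corollary 2).

4. If $r_0+\sqrt{p\log p}\ll k$, then $n\ge(1+\delta)p$ samples suffice, whatever the loadings are. After one data-driven rescaling, most unique variances have relative error $o(\sqrt{p/n})$ (Theorem 3).

5. Beyond the Ledermann bound, a global solution can have the largest permitted rank (Proposition 7).

Items 2–4 concern global and nearly global solutions. We do not claim that these can always be computed efficiently.

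**Notation:** We fix $\delta>0$, assume $n\ge(1+\delta)p$, and set
$$k=p-r,\qquad \gamma=p/n,\qquad \eta=\sqrt{p\log p}/k,\qquad a=(n-p+1)/2 .$$
The positive constants $c,C$ depend only on $\delta$ and may change between occurrences. We assume $p\ge C$, and $u\asymp v$ means $cv\le u\le Cv$. We write $\omega(x)=x-1-\log x$ and $w(y)=\omega(e^y)$. Matrix norms are operator norms.

For $B\succ0$ and $A\succeq0$, let $\lambda_1(B,A)\le\lambda_2(B,A)\le\cdots$ be the reciprocals, in $(0,\infty]$, of the eigenvalues of $B^{-1}A$. Thus $\lambda_j(B,A)\le x$ if and only if $B-xA$ has at least $j$ nonpositive eigenvalues.

## 2 Methodology

Throughout this section we assume $\eta\le c$.

### 2.1 Reformulations

Let $\lambda_j=\lambda_j(S,\Psi)$. By [12, Propositions 2 and 6], for $\Psi\succ0$,

$$
F(\Psi):=\min_L\mathcal L(\Psi+LL^\top)-\mathcal L(S)=\sum_{j\le k}\omega(\lambda_j)+\sum_{j>k}\omega(\min\{\lambda_j,1\}).\tag{3}
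$$

The right side extends $F$ continuously to diagonal $\Psi\succeq0$, with values in $[0,\infty]$. An *ML estimator* is any minimizer of this extension, so Heywood cases are allowed. Taking $\tau$ to be the mean of $\lambda_1,\dots,\lambda_k$ shows that

$$
\min_{\tau>0}F(\tau\Psi)=\min_{\tau>0}\sum_{j\le k}\omega(\lambda_j/\tau).\tag{4}
$$

Put $W=\Sigma_0^{-1/2}S\Sigma_0^{-1/2}$ and $A(\Psi)=\Sigma_0^{-1/2}\Psi\Sigma_0^{-1/2}$. Then $nW$ is a standard Wishart matrix, and
$$\lambda_j=\lambda_j(W,A(\Psi)),\qquad t_j:=\lambda_j(\Sigma_0,\Psi)=\lambda_j(I,A(\Psi)).$$
The usual bounds on Gaussian singular values [6] give a constant $C_0$ such that, with probability at least $1-2e^{-cp}$,

$$
\|\log W\|\le C_0\sqrt\gamma .\tag{5}
$$

On this event $\log\lambda_j$ and $\log t_j$ differ by at most $C_0\sqrt\gamma$. We measure the numerical rank of $\Sigma_0-\Psi$ by
$$
\rho_\theta(\Psi):=\#\{j:t_j>1+\theta\}.
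$$
If $\Sigma_0=\Psi+LL^\top$ with $\Psi\succ0$, this is the number of eigenvalues of $L^\top\Psi^{-1}L$ above $\theta$. We call these eigenvalues the *strengths* of the factors.

### 2.2 Laguerre zeros as an extremal configuration

For $1\le m\le p$, let $n\ell_1<\dots<n\ell_m$ be the zeros of the Laguerre polynomial of degree $m$ and parameter $n-p$. Let $z_j=\log\ell_j$. For $m\ge k$ define

$$
G_m:=\min_{\tau>0}\sum_{j\le k}\omega(\ell_j/\tau)=k\log\Big(\frac1k\sum_{j\le k}\ell_j\Big)-\sum_{j\le k}\log\ell_j ,
$$

and put $K=\min\{2k,m\}$ and $R=z_K-z_1$. The next proposition collects facts of a classical kind. It is proved in Appendix A.1.

**Proposition 1.**

(a) $a/\ell_i+\sum_{j\ne i}(\ell_i-\ell_j)^{-1}=n/2$ for all $i$.

(b) $|z_j|\le C\sqrt\gamma$, $\ \ell_m-\ell_1\le C\sqrt{m/n}$, and $z_{j+1}-z_j\ge c\sqrt\gamma/p$.

(c) If $m\ge k$, then $z_{j+1}-z_j\ge cR/k$ for $j<K$, and
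$$G_m\asymp kR^2\asymp\frac{k^{7/3}}{n\,m^{1/3}},\qquad c\,\frac{k\sqrt\gamma}p\le R\le C\sqrt\gamma .$$

(d) Let $nW'$ be a standard $m\times m$ Wishart matrix with $n-p+m$ degrees of freedom. With probability at least $1-p^{-3}$,
$$\max_j|\log\lambda_j(W',I)-z_j|\le C\sqrt{(\log p)/n}.$$
For $m\ge k$, the right side is at most $C\eta R$.

We shall also use a perturbation bound for sums of at most $k$ terms. If $\sum w(y_j)\le CG_m$ and $|y_j'-y_j|\le\zeta R$ with $\zeta\le C$, then

$$
\sum w(y_j')\le\sum w(y_j)+C\zeta G_m.\tag{6}
$$

This follows from $w(y+u)=w(y)+w(u)+(e^y-1)(e^u-1)$, the bound $|e^y-1|\le C(\sqrt{w(y)}+w(y))$, and Cauchy–Schwarz.

On the chamber $0<x_1<\dots<x_q$, consider the concave function
$$
V(x)=a\sum_i\log x_i+\sum_{i<j}\log(x_j-x_i).
$$
Call $x$ *spread* if $\partial_1V(x)\ge\dots\ge\partial_qV(x)$. By Proposition 1(a), Laguerre zeros satisfy these inequalities with equality. We now show that they are the most tightly packed spread configuration, and that removing points forces all gaps to widen. The proof is a discrete form of the sliding method [5].

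**Proposition 2.** Let $2\le q\le m\le p$, let $x\in\mathbb R^q$ be spread, and let $\ell,z$ correspond to degree $m$. There is $\sigma\in[0,1]$ such that:

(a) $\log(x_j/x_i)\ge(1+c\sigma)(z_j-z_i)$ for $i<j\le q$;

(b) $m-q\le C\sigma m$;

(c) if $q=m=p$, then $\sum_j\min\{1,\gamma^{-1/2}|\log(x_j/(\kappa\ell_j))|\}\le C\sigma p$ for some $\kappa>0$.

*Proof.* The inequality $\partial_iV(x)\ge\partial_{i+1}V(x)$ is equivalent to

$$
\frac a{x_ix_{i+1}}+\sum_{j\ne i,i+1}\frac1{(x_j-x_i)(x_j-x_{i+1})}\ \ge\ \frac2{(x_{i+1}-x_i)^2}.\tag{7}
$$

It is unaffected by rescaling $x$. Let $\tau<\ell_1$ be the largest number such that
$$\frac{\ell_{j+1}-\tau}{\ell_j-\tau}\le\frac{x_{j+1}}{x_j}\qquad\text{for all }j<q.$$
This number exists: the left sides increase with $\tau$ and tend to $1$ as $\tau\to-\infty$, while the first diverges as $\tau\uparrow\ell_1$. Equality holds at some index $i$.

Rescale $x$ so that $x_i=\ell_i-\tau$ and $x_{i+1}=\ell_{i+1}-\tau$. Then $x_j\ge\ell_j-\tau$ for $j>i+1$, and $x_j\le\ell_j-\tau$ for $j<i$. Put $d_j=|x_j-\ell_j+\tau|$ for $j\le q$ and $d_j=\infty$ for $q<j\le m$. For $j\ne i,i+1$, set
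$$b_j=|\ell_j-\ell_i|\,|\ell_j-\ell_{i+1}|,\qquad b_j'=(|\ell_j-\ell_i|+d_j)(|\ell_j-\ell_{i+1}|+d_j).$$
Subtracting from (7) the corresponding equality for $\ell$ gives

$$
\frac a{(\ell_i-\tau)(\ell_{i+1}-\tau)}-\frac a{\ell_i\ell_{i+1}}\ \ge\sum_{j\le m,\ j\ne i,i+1}\Big(\frac1{b_j}-\frac1{b_j'}\Big)\ \ge0.\tag{8}
$$

Hence $\tau\ge0$, and we take $\sigma=\tau/\ell_1$. Part (a) follows from
$$\log\frac{x_j}{x_{i'}}\ge\int_{\ell_{i'}}^{\ell_j}\frac{du}{u-\tau}\ge\Big(1+\frac\tau{\ell_m}\Big)(z_j-z_{i'}),\qquad i'<j\le q .$$

Parts (b) and (c) are trivial if $\sigma>1/2$. Otherwise the left side of (8) is at most $Cn\sigma$. Choose $\Lambda=C\sqrt{m/n}\ge\ell_m-\ell_1$. Since $b_j\le\Lambda^2$ and $b_j'\ge b_j(1+d_j/\Lambda)$, the $j$th summand in (8) is at least $\frac12\Lambda^{-2}\min\{1,d_j/\Lambda\}$. Therefore
$$\sum_{j\le m}\min\{1,d_j/\Lambda\}\le C\sigma m .$$
The terms with $j>q$ give (b). For (c), note in addition that $\ell_j-\tau\asymp1$, and that $\log((\ell_j-\tau)/\ell_j)$ varies by at most $C\sigma\sqrt\gamma$ as $j$ varies. ∎

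### 2.3 A comparison for Wishart eigenvalues with arbitrary covariance

Define
$$
\mathcal D(y,x)=a\sum_i\omega\Big(\frac{y_i}{x_i}\Big)+\sum_{i<j}\omega\Big(\frac{y_j-y_i}{x_j-x_i}\Big),
$$
so that

$$
V(y)=V(x)+\langle\nabla V(x),y-x\rangle-\mathcal D(y,x).\tag{9}
$$

The next result says that Wishart eigenvalues lie close to some spread configuration. The bound does not depend on the covariance or on $n$.

**Proposition 3.** Let $2\le q\le p$, and let $nW'$ be a standard $q\times q$ Wishart matrix with $n-p+q$ degrees of freedom. Let $A\succ0$ be arbitrary and put $\lambda=\lambda(W',A)$. For every $\Delta>0$,
$$
\mathbb P\big(\|\log W'\|\le C_0\sqrt\gamma,\ \text{and }\mathcal D(\lambda,x)>\Delta\text{ for every spread }x\big)\le(Cp^3)^qe^{-\Delta}.
$$

*Proof.* With respect to $\prod_id\lambda_i/\lambda_i$, the ordered eigenvalues have density [18, Theorem 3.2.18]
$$
h(\lambda)=\text{const}\cdot e^{V(\lambda)}J(\lambda),\qquad J(\lambda)=\int_{O(q)}\exp\Big(-\frac n2\operatorname{tr}\big(AU\operatorname{diag}(\lambda)U^\top\big)\Big)dU .
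$$
The function $\log J$ is symmetric and convex, since $J$ is a Laplace transform. We use nothing else about $A$.

*Step 1: moving to a spread configuration increases the density.* Given $\lambda$, maximize $V$ over the points $x$ of the chamber with
$$\sum_{i\le j}x_i\le\sum_{i\le j}\lambda_i\quad(j<q),\qquad\sum_{i\le q}x_i=\sum_{i\le q}\lambda_i .$$
This set is convex and bounded, and $V\to-\infty$ at the walls of the chamber, so a maximizer $x$ exists. Each direction $e_{i+1}-e_i$ is feasible at $x$. Hence $x$ is spread.

The direction $\lambda-x$ is also feasible, so (9) gives $V(\lambda)\le V(x)-\mathcal D(\lambda,x)$. Moreover $x$ majorizes $\lambda$. Thus $\lambda$ is a convex combination of permutations of $x$ [15], and $J(\lambda)\le J(x)$. It follows that

$$
h(\lambda)\le e^{-\mathcal D(\lambda,x)}h(x).\tag{10}
$$

*Step 2: the density is bounded at spread configurations.* Propositions 2(a) and 1(b), with $m=q$, give $x_j/(x_j-x_i)\le Cp/\sqrt\gamma$ for $i<j$. Let $\varepsilon=\sqrt\gamma/p^3$. The box $\{y:|y_i/x_i-1|\le\varepsilon\text{ for all }i\}$ therefore lies in the chamber, and on it
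$$\mathcal D(y,x)\le Cnp\varepsilon^2+Cp^2(\varepsilon p/\sqrt\gamma)^2\le C.$$
The box is symmetric about $x$. By (9) and the convexity of $\log J$, the Lebesgue average of $\log h$ over the box is at least $\log h(x)-C$. Since $h$ is a probability density, Jensen's inequality gives $h(x)\le C\varepsilon^{-q}$.

On the event in the statement, (10) now gives $h(\lambda)\le C\varepsilon^{-q}e^{-\Delta}$. Also, $(\log\lambda_j)_j$ lies in a fixed cube of side $2C_0\sqrt\gamma$. Integrating over this cube proves the claim. ∎

**Corollary 1.** Let $\lambda,x$ lie in the chamber of $\mathbb R^q$, with $x$ spread and $\mathcal D(\lambda,x)\le Cp\log p$. Let $\max\{k,q\}\le m\le p$ and $k/2\le k'\le\min\{k,q\}$. With $\sigma$ as in Proposition 2,
$$
\sum_{j\le k'}\omega(\lambda_j)\ge G_m\Big(1+c\sigma-C\eta-C\frac{k-k'}k\Big).
$$

*Proof.* Let $y_j=\log\lambda_j$. For $i<j$ put
$$\pi_{ij}=\min\Big\{1,\frac{\lambda_j-\lambda_i}{x_j-x_i}\Big\}\min\Big\{1,\frac{x_j}{\lambda_j}\Big\}.$$
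We have $\omega(v)\ge\frac12(1-\min\{v,1/v\})^2$ and $a\ge cp$. Hence $\sum_{i<j}(1-\pi_{ij})^2\le Cp\log p$.

Let $u=(1+c\sigma)(z_j-z_i)\le C$. Proposition 2(a) gives $1-\lambda_i/\lambda_j\ge\pi_{ij}(1-e^{-u})$, and so $y_j-y_i\ge u-(1-\pi_{ij})(e^u-1)$. Thus there are $e_{ij}\ge0$ with

$$
y_j-y_i\ge(1+c\sigma-e_{ij})(z_j-z_i),\qquad\sum_{i<j}e_{ij}^2\le Cp\log p .\tag{11}
$$

Let $\bar z$ minimize $\sum_{j\le k'}w(z_j-\bar z)$. The minimum is at least $G_m-C(k-k')R^2$. The numbers $g_j=w'(z_j-\bar z)$, $j\le k'$, sum to zero and satisfy $g_j-g_i\asymp z_j-z_i$. By convexity of $w$,
$$
\sum_{j\le k'}\big(w(y_j)-w(z_j-\bar z)\big)\ge\frac1{k'}\sum_{i<j\le k'}(g_j-g_i)\big((y_j-y_i)-(z_j-z_i)\big).
$$
By (11), Proposition 1(c) and Cauchy–Schwarz, the right side is at least $c\sigma kR^2-CR^2\sqrt{p\log p}$. The result follows because $G_m\asymp kR^2$. ∎

### 2.4 Removing strong factors

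A direction in which $\Sigma_0$ is noticeably larger than $\Psi$ can be removed by a Schur complement.

**Proposition 4.** Let $W$ satisfy (5). Let $A=\operatorname{diag}(A_1,A_2)$ with $A_1$ of size $q$, and suppose that

$$
A_1\succeq\frac b2I,\qquad0\preceq A_2\preceq\frac b{1+\beta}I,\qquad0<b\le1,\tag{12}
$$

where $\beta\ge C\sqrt\gamma$. Put $W'=W_{11}-W_{12}W_{22}^{-1}W_{21}$, $\lambda=\lambda(W,A)$ and $\mu=\lambda(W',A_1)$. Then $\lambda_j\le\mu_j$ for $j\le q$. If $\lambda_j\le1+c\beta$, then $j\le q$ and $\mu_j\le(1+C\gamma/\beta)\lambda_j$.

*Proof.* The first claim holds because $A\succeq\operatorname{diag}(A_1,0)$ and $(W^{-1})_{11}=(W')^{-1}$.

Let $x=\lambda_j\le1+c\beta$. By (5) and (12), $xA_2\preceq\frac{1+\beta/2}{1+\beta}W_{22}$. So $W_{22}-xA_2$ is positive definite, and its inverse has norm at most $C(1+\beta)/\beta$. The Schur complement of this block in $W-xA$ is $W'-xA_1-E$, where
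$$E=xW_{12}(W_{22}-xA_2)^{-1}A_2W_{22}^{-1}W_{21}.$$
Since $\|W_{12}\|\le C\sqrt\gamma$, we have $\|E\|\le Cxb\gamma/\beta$, and hence $E\preceq(C\gamma/\beta)xA_1$. The matrix $W-xA$ has at least $j$ nonpositive eigenvalues. The same is then true of its Schur complement, and of $W'-x(1+C\gamma/\beta)A_1$. ∎

In any fixed orthonormal basis, $nW'$ is a standard $q\times q$ Wishart matrix with $n-p+q$ degrees of freedom. It satisfies the bound (5) whenever $W$ does. This is why the Laguerre parameter equals $n-p$ in every dimension.

### 2.5 Making the bounds uniform in $\Psi$

Put $H=p^2\sqrt\gamma$. The following discretization is proved in Appendix A.2. Its size bound is independent of $n$ and of the conditioning of $\Sigma_0$.

**Proposition 5.** There is a deterministic set $\mathcal N$ of at most $p^{Cp}$ positive definite matrices with the following property. For each diagonal $\Psi\succeq0$ with $\|A(\Psi)\|\le e^H$, some $A'\in\mathcal N$ satisfies
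$$
\big|\min\{\log\lambda_j(B,A(\Psi)),H\}-\min\{\log\lambda_j(B,A'),H\}\big|\le\sqrt\gamma\,p^{-3}
$$
for all $j$ and all $B\succ0$ with $\|\log B\|\le C_0\sqrt\gamma$.

For each $A\in\mathcal N$, fix an eigenbasis ordered by decreasing eigenvalue. Let $\mathcal E$ be the event that (5) holds and that, in each of these bases, the following two statements hold.

- For every $2\le q\le p$, there is a spread $x$ with $\mathcal D(\lambda(W',A_1),x)\le Cp\log p$. Here $A_1$ is the leading $q\times q$ block and $W'$ is the corresponding Schur complement.
- $\sum_j(W_{jj}-1)^2\le C\gamma\log p$.

Proposition 3 and a union bound control the first statement. For the second, $(\sum_j(\sqrt{W_{jj}}-1)^2)^{1/2}$ is an $n^{-1/2}$-Lipschitz function of the whitened data, with mean at most $C\sqrt\gamma$. Gaussian concentration, a union bound and (5) then apply. Hence $\mathbb P(\mathcal E)\ge1-e^{-cp}$.

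**Proposition 6.** On $\mathcal E$, the following hold for every $k\le m\le p$.

(a) If $F(\Psi)\le2G_m$, then $\|A(\Psi)\|\le e^H$, and the associated $A'\in\mathcal N$ satisfies
$$\sum_{j\le k}\omega(\lambda_j(W,A'))\le F(\Psi)+C\eta G_m .$$

(b) If $A\in\mathcal N$ splits as in (12), with $q\le m$ and $\beta>0$, then
$$\sum_{j\le k}\omega(\lambda_j(W,A))\ge G_m\Big(1+c\,\frac{m-q}m-C\eta-C\,\frac{p\sqrt\gamma}{k\beta}\Big).$$

*Proof.* (a) For $j\le k$ we have $\omega(\lambda_j)\le2G_m\le Cp\gamma$, so $|\log\lambda_j|\le Cp\sqrt\gamma\le H/4$. By (5), $\|A(\Psi)\|=1/t_1\le e^H$. Now use Proposition 5 and (6), noting that $\sqrt\gamma p^{-3}\le\eta R$.

(b) Put $\zeta=p\sqrt\gamma/(k\beta)$. We may assume that $\zeta\le c$, so that $\beta\ge C\sqrt\gamma$, and that the left side is at most $2G_m\le Ck\gamma$.

Let $k'$ be the number of $j\le k$ with $\lambda_j\le1+c\beta$. Each remaining $j\le k$ contributes at least $c\min\{\beta,\beta^2\}$ to the sum. Therefore $k-k'\le Ck\sqrt\gamma/\beta\le C\zeta k$.

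Proposition 4 gives $k'\le q$ and $|\log\mu_j-\log\lambda_j|\le C\gamma/\beta\le C\zeta R$ for $j\le k'$. By (6),
$$\sum_{j\le k'}\omega(\mu_j)\le\sum_{j\le k}\omega(\lambda_j)+C\zeta G_m.$$
Apply Corollary 1 to $\mu$, and use $\sigma\ge c(m-q)/m$ from Proposition 2(b). ∎

## 3 Guarantees for the Maximum Likelihood estimator

### 3.1 The likelihood contains a rank penalty

The first theorem does not assume a factor model.

**Theorem 1.** Let $\Sigma_0\succ0$ be arbitrary and $n\ge(1+\delta)p$. With probability at least $1-e^{-cp}$, every diagonal $\Psi\succeq0$ satisfies the following.

(a) $F(\Psi)\ge(1-C\eta)G_p$.

(b) For every $\theta\in(0,1]$ and every integer $0\le s\le\min\{r,\rho_\theta(\Psi)\}$,
$$
F(\Psi)\ge G_{p-s}\Big(1+c\,\frac{\rho_\theta(\Psi)-s}{p-s}-C\eta-C\,\frac{p\sqrt\gamma}{k\theta}\Big).
$$

*Proof.* Work on $\mathcal E$, with $m=p$ in (a) and $m=p-s$ in (b). The claims are trivial unless $\eta\le c$ and $F(\Psi)\le2G_m$. Let $A'$ be given by Proposition 6(a). Part (a) follows from Corollary 1 with $q=m=p$ and $k'=k$.

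For (b), we may assume $\theta\ge C\sqrt\gamma$. We may also assume $\theta\le p\sqrt\gamma$: lowering $\theta$ to this value does not decrease $\rho_\theta$, and makes the last error term $C/k\le C\eta$.

Let $q$ be the number of $j$ with $\lambda_j(I,A')\le1+\theta/2$. Proposition 5 with $B=I$ gives $q\le p-\rho_\theta(\Psi)$. Apply Proposition 6(b) with $b=1$ and $\beta=\theta/2$. ∎

**Remark 1.** The number $G_p$ depends only on $n,p,r$ and can be computed from a tridiagonal eigenvalue problem. For Gaussian data, part (a) thus gives a high probability lower bound on the global optimum. The output of a local method, such as the algorithm of [12], can be compared with it. Theorem 3 shows that the bound is sharp to first order when there are few true factors.

### 3.2 Global solutions have nearly minimum rank

Suppose that $\Sigma_0-\Psi_0\succeq0$ has rank $r_0\le r$ for some diagonal $\Psi_0\succeq0$. Put $F_0=\min_{\tau>0}F(\tau\Psi_0)$. Every ML estimator satisfies $F(\hat\Psi)\le F_0$.

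**Theorem 2.** Let $\Psi_0$ and $r_0$ be as above, and let $\theta\in(0,1]$. Let $d=r_0-\rho_\theta(\Psi_0)$ be the number of factors of strength at most $\theta$. Assume that
$$
\xi:=\frac{\sqrt{p\log p}+d+p\sqrt\gamma/\theta}k\le c .
$$
With probability at least $1-p^{-2}$, we have $F_0\le(1+C\xi)G_{p-r_0+d}$, and every diagonal $\hat\Psi\succeq0$ with $F(\hat\Psi)\le(1+\xi)F_0$ satisfies

$$
\#\{j:|\lambda_j(\Sigma_0,\hat\Psi)-1|>\theta\}\le r_0+C\xi\,(p-r_0).\tag{13}
$$

*Proof.* Let $s=r_0-d$ and $m=p-s$. The matrix $A(\Psi_0)$ has $p-r_0$ eigenvalues equal to one, $d$ in $[1/(1+\theta),1)$, and $s$ below $1/(1+\theta)$. Raise the middle $d$ eigenvalues to one. In an eigenbasis, the result is $\bar A=\operatorname{diag}(I_m,A_2)$.

Work on the intersection of $\mathcal E$ with the event of Proposition 1(d) for the corresponding Schur complement $W'$. Let $\bar\lambda=\lambda(W,\bar A)$. For $j\le m$ we have $\bar\lambda_j\le\lambda_j(W',I)\le1+C\sqrt\gamma\le1+c\theta$. Proposition 4 therefore gives
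$$|\log\bar\lambda_j-z_j|\le C\gamma/\theta+C\eta R\le C\xi R .$$
By interlacing, $\bar\lambda_j\le\lambda_j(S,\Psi_0)\le\bar\lambda_{j+d}$ for $j\le k$. Also $k+d\le K$. Hence each $|\log\lambda_j(S,\Psi_0)-z_j|$ with $j\le k$ is at most $CR$, and their sum is at most
$$C\xi kR+\sum_{j\le k}(z_{j+d}-z_j)\le C\xi kR+dR\le C\xi kR.$$
Since $|w'|\le CR$ on $[-CR,CR]$, equation (4) gives $F_0\le G_m+C\xi kR^2\le(1+C\xi)G_m$.

If $\rho_\theta(\hat\Psi)\ge s$, compare this with Theorem 1(b). In either case we obtain $\rho_\theta(\hat\Psi)\le s+C\xi m$, where $m\le2(p-r_0)$.

Finally, if $\lambda_j(\Sigma_0,\hat\Psi)<1-\theta$, then $\log\lambda_j(S,\hat\Psi)\le-\theta/2$ by (5). Such an index contributes at least $c\theta^2$ to (3). There are thus at most $Ck\gamma/\theta^2\le C\xi k$ of them. Since $k\le p-r_0$, (13) follows. ∎

For example, let $r_0=p/2$, with all strengths above one, and fit $r=p-p^{2/3}$ factors to $n\ge p^2$ observations. The numerical rank of $\Sigma_0-\hat\Psi$ is then at most $p/2+O(p^{5/6}\sqrt{\log p})$, although the model permits rank $p-o(p)$.

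**Remark 2.** The formulation in [12] imposes $\Psi\succeq\epsilon I$. On (5), the scalar $\tau$ attaining $F_0$ is at least $c$. If $\epsilon\le c\min_i\psi_{0,i}$, then $\tau\Psi_0$ is feasible for that formulation. Theorems 2 and 3 therefore cover its global solutions.

### 3.3 Solutions to Problem (1) when $n\to\infty$

In the classical limit, the condition on weak factors disappears.

**Corollary 2.** Fix $p$, $r$ and $\Sigma_0\succ0$, with $r_*\le r$ and $\eta\le c$. Let
$$
\mathcal M=\{\Psi\text{ diagonal}:\ 0\preceq\Psi\preceq\Sigma_0,\ \operatorname{rank}(\Sigma_0-\Psi)\le r_*+C\eta(p-r_*)\}.
$$

(a) For every $\varepsilon>0$ and all sufficiently large $n$, the following holds with probability at least $1-p^{-2}$. Every ML estimator lies within distance $\varepsilon$ of $\mathcal M$, and
$$\Big|\frac{\min F}{G_{p-r_*}}-1\Big|\le C\eta .$$

(b) Suppose that $\Sigma_0=\Psi_0+L_0L_0^\top$ with $\Psi_0\succeq0$ diagonal, $L_0\in\mathbb R^{p\times r_0}$ and $r_0\le r$. For $L_0$ outside a Lebesgue null set, every $\Psi\in\mathcal M$ agrees with $\Psi_0$ in all but $C\eta(p-r_0)$ coordinates.

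*Proof.* (a) Apply Theorem 2 to a solution of (2), with $\theta=n^{-1/4}$. For large $n$ we have $d=0$ and $\xi\le2\eta$. On the event used there, an ML estimator has $\omega(\lambda_1(S,\hat\Psi))\le Cp\gamma$. Hence $\lambda_1(\Sigma_0,\hat\Psi)\ge1-o(1)$, with a deterministic error term.

Any sequence of diagonal matrices $\hat\Psi\succeq0$ satisfying this bound and (13) is bounded, and its limit points belong to $\mathcal M$. This proves the first claim.

The same compactness argument shows that $\rho_\theta(\hat\Psi)\ge r_*$ for large $n$. Otherwise some limit point would be feasible for (2) with rank below $r_*$. Theorem 1(b) with $s=r_*$ now gives the lower bound on $\min F$, and Theorem 2 gives the upper bound.

(b) We count dimensions, as is usual in generic identification [4]. Let $m=p-r_0$. For $\Psi\in\mathcal M$, put $D=\Psi_0-\Psi$. Since $r_*\le r_0$, the matrix $L_0L_0^\top+D$ has a kernel of dimension $m'\ge(1-C\eta)m\ge m/2$.

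Fix such an $m'$ and a set $\mathcal J\subseteq\{1,\dots,p\}$ of size $e$. Consider the set of $L$ for which $LL^\top+D$ has corank $m'$ for some diagonal $D$ with support $\mathcal J$. There are finitely many such sets, and we discard those of measure zero. Each remaining set is semialgebraic with positive measure. By semialgebraic selection, it contains an open set on which $D$ is a smooth function of $L$ and all maximal minors of $L$ are nonzero.

At such an $L$, let $\mathcal U=\ker L^\top$ and $\mathcal V=\ker(LL^\top+D)$. Then $\mathcal U\cap\mathcal V=\{v\in\mathcal U:v_{\mathcal J}=0\}$ has dimension $b=\max\{m-e,0\}$. Since the corank is constant, the quadratic form $\dot LL^\top+L\dot L^\top+\dot D$ vanishes on $\mathcal V$ for every variation $\dot L$.

As $\dot L$ varies, $\dot LL^\top+L\dot L^\top$ gives all quadratic forms on $\mathcal V$ that vanish on $\mathcal U\cap\mathcal V$. The variations $\dot D$ span at most $e$ dimensions. Thus
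$$\tfrac12(m'-b)(m'+b+1)\le e.$$
If $b=0$, this contradicts $m'\ge k/2>\sqrt{2p}$. So $e<m$ and $b=m-e$. Then $m'-b\le2e/m'<4$, which gives $e<m-m'+4\le C\eta m$. ∎

**Remark 3.** The likelihood ratio statistic is $n\min F$. Up to relative error $C\eta$, part (a) shows that it depends on $\Sigma_0$ only through $r_*$. Its order is $k^2\,(k/(p-r_*))^{1/3}$, whereas the nominal chi-square law has about $k^2/2$ degrees of freedom.

### 3.4 Few true factors and $n$ of order $p$

When $r_0\ll k$, Proposition 2(c) gives a sharper conclusion with no condition on the loadings. We allow for a common scale factor in the estimator and read it off from the data.

**Theorem 3.** Let $n\ge(1+\delta)p$ and $\Sigma_0=\Psi_0+L_0L_0^\top$, with $\Psi_0\succ0$ diagonal and $\operatorname{rank}L_0=r_0\le r$. Assume that $\xi:=\eta+r_0/k\le c$. With probability at least $1-p^{-2}$, we have $F_0\le(1+C\xi)G_p$, and every diagonal $\hat\Psi\succeq0$ with $F(\hat\Psi)\le(1+\xi)F_0$ satisfies
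$$
\frac1p\sum_{i=1}^p\min\Big\{1,\ \frac np\log^2\frac{\hat\kappa\,\hat\psi_i}{\psi_{0,i}}\Big\}\le C\xi .
$$
Here $\hat\kappa$ is a median of the ratios $\lambda_j(S,\hat\Psi)/\ell_j$, with $\ell$ of degree $p$. In particular, at most $C\xi p$ of the $\hat\psi_i$ vanish.

*Proof.* The bound on $F_0$ follows as in Theorem 2, with $d=r_0$, $m=p$ and $\bar A=I$. Proposition 4 is not needed for it. We work on the same event. Let $A'\in\mathcal N$ be associated with $\hat\Psi$, and write $\lambda'=\lambda(W,A')$ and $t'=\lambda(I,A')$.

*Step 1: the whole spectrum is close to the Laguerre zeros.* Proposition 6(a) gives $\sum_{j\le k}\omega(\lambda_j')\le(1+C\xi)G_p$. Corollary 1 with $q=m=p$ then gives $\sigma\le C\xi$.

The first sum in $\mathcal D$ shows that $\sum_j\min\{1,\log^2(\lambda_j'/x_j)\}\le C\gamma\log p$. Combining this with Proposition 2(c) and Cauchy–Schwarz, we find $\kappa>0$ such that

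$$
\sum_j\min\Big\{1,\gamma^{-1/2}\Big|\log\frac{\lambda_j'}{\kappa\ell_j}\Big|\Big\}\le C\xi p.\tag{14}
$$

*Step 2: the scale lies in the range of Proposition 5.* The interval $[H/4,H/2]$ contains an open interval $(y,y+g)$ with $g\ge p\sqrt\gamma/8$ that avoids every $\log t_j'$. Apply Proposition 6(b) with $m=p$, $b=e^{-y}$ and $1+\beta=e^g$. It shows that all but $C\xi p$ of the $\log t_j'$ are at most $H/2$.

By (5) and (14), $\log\kappa\le H/2+C\sqrt\gamma$. Proposition 5 therefore transfers (14) to $\lambda(S,\hat\Psi)$. Markov's inequality then gives $|\log(\hat\kappa/\kappa)|\le C\xi\sqrt\gamma$.

*Step 3: the population spectrum is nearly constant.* Let $T=(\kappa A')^{-1}$. By (5) and (14), all but $C\xi p$ eigenvalues of $T$ have logarithm bounded in modulus by $C\sqrt\gamma$. Replace the exceptional eigenvalues by one, and call the result $\tilde T$. For $\Omega(M)=\operatorname{tr}M-\log\det M-p$, we have

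$$
\Omega(\tilde T)=\Omega(\tilde TW)-\Omega(W)-\operatorname{tr}\big((\tilde T-I)(W-I)\big).\tag{15}
$$

By Cauchy–Schwarz and the last condition in $\mathcal E$, the trace term has modulus at most $C\gamma\sqrt{p\log p}\le C\xi p\gamma$. By Proposition 1(d), $|\Omega(W)-\sum_j\omega(\ell_j)|\le C\xi p\gamma$.

The log-eigenvalues of $\tilde TW$ and the numbers $z_j$ all lie in an interval $[-C\sqrt\gamma,C\sqrt\gamma]$. Extend $w$ continuously by constants outside this interval. The extension has Lipschitz constant $C\sqrt\gamma$ and total variation $C\gamma$. Since $\tilde T-T$ has rank at most $C\xi p$, interlacing and (14) give $|\Omega(\tilde TW)-\sum_j\omega(\ell_j)|\le C\xi p\gamma$.

By (15), $\Omega(\tilde T)\le C\xi p\gamma$. Consequently,
$$\sum_j\min\{1,\gamma^{-1}\log^2(t_j'/\kappa)\}\le C\xi p .$$
By Proposition 5 and Step 2, the same bound holds with $\lambda_j(\Sigma_0,\hat\Psi)/\hat\kappa$ in place of $t_j'/\kappa$. The counting functions of $\lambda(\Sigma_0,\hat\Psi)$ and of the ratios $\psi_{0,i}/\hat\psi_i$ differ by at most $r_0$. Passing from one to the other changes the sum by at most $2r_0\le2\xi p$. ∎

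## 4 Going beyond the Ledermann bound

The results above need $k\ge C\sqrt{p\log p}$, while the Ledermann bound corresponds to $k(k+1)/2=p$. Past that bound, the preference for low rank can disappear.

**Proposition 7.** Let $k\ge2$ and $q=k(k+1)/2\le p$. There is a model with $\Psi_0=I$ and $r_0=q-k$ factors, all of strength one, that has the following property. For $n\ge Cp^5$, with probability at least $1-2e^{-cp}$, some ML estimator has $p-q$ zero entries and $\rho_{1/2}(\hat\Psi)=r$.

*Proof.* Let $Y$ be the $q\times k$ matrix with rows $e_i+e_j$, $1\le i\le j\le k$. Let $U_1$ and $U_2$ be orthonormal bases of its range and of the orthogonal complement.

A diagonal matrix $D$ can be recovered from $Y^\top DY$ by reading the off-diagonal entries first and the diagonal entries second. Also $\|Y\|^2\le Ck$. Hence $D\mapsto U_1^\top DU_1$ is a bijection onto the symmetric $k\times k$ matrices, and its inverse has norm at most $Ck^2$.

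Take $\Sigma_0=\operatorname{diag}(I_q+U_2U_2^\top,I_{p-q})$. On (5), the Schur complement of the last $p-q$ variables in $S$ equals $I+U_2U_2^\top+E$, with $\|E\|\le C\sqrt\gamma$. Writing $Z=E-D$, consider the equation
$$
U_1^\top DU_1=U_1^\top EU_1-U_1^\top ZU_2\,(I+U_2^\top ZU_2)^{-1}\,U_2^\top ZU_1 .
$$
Its last term is of second order in $Z$, and $k^4\sqrt\gamma\le c$. The contraction principle therefore gives a diagonal solution with $\|D\|\le Ck^2\sqrt\gamma$.

The equation says that $U_2U_2^\top+Z$ is positive semidefinite with corank $k$. For $\hat\Psi=\operatorname{diag}(I+D,0)$, the matrix $S-\hat\Psi$ is thus positive semidefinite of rank $r$, and $F(\hat\Psi)=0$. Among the numbers $\lambda_j(\Sigma_0,\hat\Psi)$, exactly $k$ are close to one. The others are close to two or infinite. ∎

For $k\le\sqrt p$, this example has $r_0\le p/2$, yet an ML estimator has numerical rank at least $p-\sqrt p$. We do not know whether the remaining factor $\sqrt{\log p}$ in our condition on $k$ is necessary.

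## A Appendix

### A.1 Proof of Proposition 1

Let $\alpha=n-p$, and let $P$ be the Laguerre polynomial. It satisfies $xP''+(\alpha+1-x)P'+mP=0$. Evaluating this at a zero gives (a), which is Stieltjes' equilibrium relation [21].

Put $x=ne^z$ and $u(z)=x^{\alpha/2}e^{-x/2}P(x)$. Then $u''+Qu=0$, where
$$Q=\tfrac14(x-x_-)(x_+-x),\qquad x_\pm=\alpha+2m+1\pm\sqrt{(2m+1)(2\alpha+2m+1)}.$$
Let $z_\pm=\log(x_\pm/n)$. Since $x_-x_+=\alpha^2\asymp n^2$, we have $|z_\pm|\le C\sqrt\gamma$ and $z_+-z_-\asymp\sqrt{m/n}$. Between these two points,
$$Q\asymp n^2(z-z_-)(z_+-z).$$
Outside this interval $Q<0$, and $u\to0$ at $\pm\infty$, so all zeros of $u$ lie inside it. Since $Q\le Cnm$, Sturm's comparison theorem shows that consecutive zeros are at least $c/\sqrt{nm}\ge c\sqrt\gamma/p$ apart. This proves (b).

For (c), let $b=z_K-z_-$ and define $g$ by $g^{-2}=n^{3/2}m^{1/2}b$. We have $Q\le Cg^{-2}$ on $[z_-,z_K]$, so the first $K-1$ gaps are at least $cg$. We have $Q\ge cg^{-2}$ on $[z_-+b/4,z_-+b/2]$, so $K+1\ge cb/g$. Thus
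$$c(K-1)g\le R\le b\le CKg.$$
It follows that $R\asymp b\asymp kg\asymp k^{2/3}m^{-1/6}n^{-1/2}$. Since $w(y)\asymp y^2$ on bounded sets, $G_m\asymp kR^2$.

For (d) we follow Dette and Imhof [7]. By the bidiagonal model [9], $nW'$ has the same eigenvalue law as $BB^\top$, where $B$ is bidiagonal with independent entries. Its diagonal entries are $\chi_{\alpha+m},\dots,\chi_{\alpha+1}$, and its off-diagonal entries are $\chi_{m-1},\dots,\chi_1$.

Replace each $\chi_\nu$ by $\sqrt\nu$. Up to reversal and transposition, this gives a bidiagonal factor of the Jacobi matrix of $P$, so its singular values are $\sqrt{n\ell_j}$. With probability at least $1-p^{-3}$, no entry changes by more than $C\sqrt{\log p}$. Weyl's inequality for singular values, together with $\ell_j\asymp1$, proves (d). ∎

### A.2 Proof of Proposition 5

*When $n\le p^6$:* Write $A=A(\Psi)=\sum_ic_iv_iv_i^\top$, where the $v_i$ are the normalized columns of $\Sigma_0^{-1/2}$. Then $0\le c_i\le e^H\le e^{p^2}$. Round each $c_i$ up to the geometric grid that starts at $e^{-2p^2}$ and has ratio $e^{p^{-7}}$.

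This produces at most $p^{Cp}$ matrices $A'\succ0$, and
$$A\preceq A'\preceq e^{p^{-7}}A+pe^{-2p^2}I.$$
The truncated log-eigenvalues therefore change by at most $p^{-7}+Cpe^{-p^2}\le\sqrt\gamma p^{-3}$.

*When $n>p^6$:* Now $H<p^{-1/2}$. Put $M(A)=H((1+5H)I-A)^{-1}$, so that $0\prec M(A)\preceq I$. Its entries are ratios of polynomials of degree at most $p$ in $\psi_1,\dots,\psi_p$, with a common positive denominator.

The position of all entries relative to a grid of mesh $p^{-7}$ is determined by the signs of $O(p^9)$ polynomials of degree at most $p$. A family of $N\ge p$ real polynomials of degree at most $D$ in $p$ variables has at most $(50DN/p)^p$ sign patterns [16, Theorem 6.2.1].

Choose one admissible matrix for each pattern that occurs, and add a tiny multiple of $I$ to make it positive definite. This gives at most $p^{Cp}$ matrices. Every admissible $A$ has a representative $A'$ with $\|M(A)-M(A')\|\le2p^{-6}$.

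It remains to compare eigenvalues. All the log-eigenvalues in question are at least $-3H/2$. For $|\log x|\le2H$, the matrix $Y_x=((1+5H)I-B/x)/H$ has spectrum in $[1,9]$, and
$$B/x-A=H\big(M(A)^{-1}-Y_x\big).$$
The right side has the same inertia as $Y_x^{-1}-M(A)$. Moreover,
$$\frac{d}{d\log x}Y_x^{-1}=-\frac1{xH}Y_x^{-1}BY_x^{-1}\preceq-\frac cHI.$$
Replacing $M(A)$ by $M(A')$ therefore moves each truncated log-eigenvalue by at most $CHp^{-6}\le\sqrt\gamma p^{-3}$. ∎
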